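\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\He}{\operatorname{He-PMin}}
\newcommand{\NI}{\operatorname{NI-PMin}}
\newcommand{\So}{\operatorname{So-PMin}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\begin{center}
\vspace*{1.3cm}

\textbf{PROPER EFFICIENCY AND STRICT CONVEXITY}

\bigskip
Research Report\\
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:}
By a lemma of Soland, each properly efficient point in Geoffrion's sense is the unique minimizer of a continuous, strictly convex, strictly monotone functional. We examine how far this extends to Banach spaces ordered by a nonzero closed convex cone with a strictly positive continuous linear functional. For each such cone, either these minimizers are, for every feasible set, exactly the properly efficient points of Nehse and Iwanow, or they never exist. The first case occurs whenever the space is weakly countably determined, in particular if it is separable or reflexive. The second case can occur although the space has a strictly convex norm. It occurs in $\ell_1(\Gamma)$, $\Gamma$ uncountable, for the analogues of the polyhedral cones that describe Geoffrion's proper efficiency. It also occurs for the componentwise order of a certain weakly Lindel\"of determined function space containing the constants. In both examples, each monotone quasiconvex functional, continuous or not, is constant on a segment. In a space $L_q(\mu)$, the first case occurs for all cones of the above kind if and only if the space is weakly compactly generated.}

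\bigskip

\noindent{\small\textbf{Keywords:} Vector optimization; proper efficiency; scalarization; strict convexity; ordered Banach spaces}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29, 46N10, 46B26, 46B40}

\section{Introduction}

A vector optimization problem asks for the efficient elements
\[
\Min(F,D):=\{y^0\in F\mid F\cap(y^0-D)\subseteq\{y^0\}\}
\]
of a set $F$ of feasible outcomes, where the domination set $D$ expresses the preferences. In this report, $F$ and $D$ lie in a real Banach space $Y$. The domination set is a \emph{based cone}, by which we mean a closed convex cone $D\neq\{0\}$ such that some continuous linear functional is positive on $D\setminus\{0\}$. Without such a functional, all properly efficient point sets considered below are empty.

Weidner \cite{W} compares proper efficiency defined by enlarged domination sets with proper efficiency defined by strictly monotone functionals. Henig's notion \cite{Hen} corresponds to sublinear functionals \cite[Corollary 4]{W}. Under an interiority condition on $D$, the notion of Nehse and Iwanow corresponds to convex functionals (\cite{GW}, \cite[Corollary 1]{W}). Both statements hold in topological vector spaces.

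A third class, the strictly convex functionals, is treated in \cite{W} only for $Y=\R^\ell$ and $D=\R^\ell_+$. There, each properly efficient point in the sense of Geoffrion \cite{Geo}, or equivalently of Henig, is the unique minimizer of a continuous, strictly convex, strictly monotone functional \cite[Theorem 3(b)]{W}. This is a lemma of Soland \cite[Lemma 3]{Sol}. Its converse holds under a boundedness condition (Sp-ex), but not in general \cite[Theorem 3(c), Example 3]{W}. Mifrani \cite{Mif} confirmed Soland's conjecture that efficiency alone does not suffice for the lemma.

We ask how far Soland's lemma reaches beyond $\R^\ell_+$. It requires that $Y$ has an equivalent strictly convex norm, and one might expect that nothing else is needed. Our main results are two counterexamples to this expectation, together with a positive theorem that comes close to them.

The first counterexample uses the cones
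\[
C^p=\Big\{y\;\Big|\; py_i+\sum_{j\neq i}y_j\geq 0\quad\forall i\Big\},\qquad p>0,\ p\neq1,
\]
by which Geoffrion's proper efficiency is described in \cite[Proposition 8]{W}. For $C^p$ as a cone in $\ell_1(\Gamma)$, Soland's lemma holds if and only if $\Gamma$ is countable (Theorem \ref{t-Cp}). On the positive side, the lemma holds for every based cone in every weakly countably determined space (Theorem \ref{t-pos}). The second counterexample shows that this is false for the next larger standard class, the weakly Lindel\"of determined spaces, even for a componentwise order with an order unit (Theorem \ref{t-tree}). Whenever the lemma holds for a based cone, the minimizers in question are exactly the properly efficient points of Nehse and Iwanow (Theorem \ref{t-alt}).

That a side condition can exclude strict convexity is known from renorming theory. For instance, Talagrand \cite{Tal} proved that the dual of $C[0,\omega_1]$ has no equivalent strictly convex dual norm. Trees were used as obstructions to renormings by Argyros and Mercourakis \cite{AM} and by Haydon \cite{Hay}, and our second example follows this tradition. Here the side condition is monotonicity, and the obstruction applies to all quasiconvex functionals.

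Section \ref{s-pre} fixes the notation. Section \ref{s-pos} contains the positive results, and Section \ref{s-neg} the counterexamples and their consequences for classical spaces.

\section{Preliminaries}\label{s-pre}

$Y^*$ is the dual space of $Y$, and $\omega_1$ is the first uncountable ordinal. A functional $f\in Y^*$ is strictly positive iff $f>0$ on $D\setminus\{0\}$. A segment always has two distinct end points. A functional $\varphi:Y\to\R$ is $D$-monotone iff $\varphi(y)\leq\varphi(y+d)$ for all $y\in Y$, $d\in D$, and strictly $D$-monotone iff this inequality is strict for $d\neq0$. It is quasiconvex iff its sublevel sets are convex. A convex functional is strictly convex iff it is affine on no segment. A norm is called strictly convex iff it is constant on no segment.

\begin{lemma}\label{l-elem}
Let $D$ be a convex cone.
\begin{itemize}
\item[\rm(a)] If a pointwise convergent sum of convex functionals is affine on a segment, then so is each summand.
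\item[\rm(b)] Let $\chi:Y\to\R$ be convex, and let $h$ be increasing and strictly convex on an interval containing $\chi(Y)$. If $h\circ\chi$ is affine on a segment, then $\chi$ is constant on it.
\item[\rm(c)] A strictly convex $D$-monotone functional is strictly $D$-monotone.
\item[\rm(d)] For each nonempty convex set $A$, the functional $\dist(\cdot,A-D)$ is convex, $D$-monotone and Lipschitz with constant $1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Equality in a sum of convexity inequalities forces equality in each of them.

(b) Two points $x,y$ of the segment satisfy $\frac12h(\chi(x))+\frac12h(\chi(y))\leq h(\frac12\chi(x)+\frac12\chi(y))$, so $\chi(x)=\chi(y)$.

(c) If $\varphi(y)=\varphi(y+d)$ with $d\in D\setminus\{0\}$, monotonicity makes $\varphi$ constant on $[y,y+d]$.

(d) $A-D$ is convex and contains $A-D-d$ for each $d\in D$.
\end{proof}

For $M\subseteq Y$, let $\Sigma(M)$ be the set of those $g\in Y^*$ which vanish at all but countably many elements of $M$.

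\begin{definition}
The Banach space $Y$ is called
\begin{itemize}
\item[\rm(a)] weakly compactly generated (WCG) iff it is the closed span of a weakly compact set,
\item[\rm(b)] weakly countably determined (WCD) iff there is a countable family $\mathcal K$ of weak$^*$ compact subsets of $Y^{**}$ such that, for all $y\in Y$ and $u\in Y^{**}\setminus Y$, some $K\in\mathcal K$ contains $y$ but not $u$,
\item[\rm(c)] weakly Lindel\"of determined (WLD) iff $\Sigma(M)=Y^*$ for some set $M$ with dense span,
\item[\rm(d)] a Plichko space iff there are a set $M$ with dense span and $\lambda\geq1$ such that $\|y\|\leq\lambda\sup\{|g(y)|\mid g\in\Sigma(M),\ \|g\|\leq1\}$ for all $y\in Y$.
\end{itemize}
\end{definition}

We use the following known facts; see \cite[Chapters II, VI, VII]{DGZ} and \cite{Kal}. Separable spaces, reflexive spaces and the spaces $L_1(\mu)$ with $\sigma$-finite $\mu$ are WCG. Each of the properties (a), (b), (c) implies the next one. Each WCD space has an equivalent strictly convex norm (Va\v{s}\'ak \cite{Vas}). So does each Banach space with an injective continuous linear map into some $c_0(\Gamma)$ (Day \cite{Day}).

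\section{Minimizers of Strictly Convex Functionals and Proper Efficiency}\label{s-pos}

In this section, $D$ is a based cone and $f$ a strictly positive functional. Parts (a) and (b) of the next definition follow \cite[Definition 5]{W}.

\begin{definition}
Let $y^0\in F\subseteq Y$.
\begin{itemize}
\item[\rm(a)] $y^0\in\He(F,D)$ iff $y^0\in\Min(F,H)$ for a convex cone $H\neq Y$ with $D\setminus\{0\}\subseteq\inte H$.
\item[\rm(b)] $y^0\in\NI(F,D)$ iff $y^0\in\Min(F,\inte H)$ for a closed convex set $H$ with $0\in\operatorname{bd}H$ and $H+(D\setminus\{0\})\subseteq\inte H$.
\item[\rm(c)] $y^0\in\So(F,D)$ iff $y^0$ is the unique minimizer on $F$ of a continuous, strictly convex, strictly $D$-monotone functional $\varphi:Y\to\R$.
\end{itemize}
$D$ has the Soland property iff $\He(F,D)\subseteq\So(F,D)$ for every $F\subseteq Y$.
\end{definition}

One always has $\He(F,D)\subseteq\NI(F,D)$ \cite[Proposition 1]{W}. The Soland property turns out to depend on the existence of a single functional.

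\begin{theorem}\label{t-alt}
For a based cone $D$, these conditions are equivalent:
\begin{itemize}
\item[\rm(a)] $D$ has the Soland property.
\item[\rm(b)] There is a continuous, strictly convex, $D$-monotone functional $\psi:Y\to\R$.
\item[\rm(c)] $\So(F,D)=\NI(F,D)$ for every $F\subseteq Y$.
\end{itemize}
If they fail, then $\So(F,D)=\emptyset$ for every $F\subseteq Y$.
\end{theorem}

\begin{proof}
The last assertion is clear from (b), and (c) implies (a) by the inclusion just quoted. (a) implies (b), since $H=\{y\mid f(y)\geq0\}$ shows $0\in\He(\{0\},D)$. It remains to derive (c) from (b). Fix $k\in D\setminus\{0\}$.

Let $y^0\in\So(F,D)$, with the functional $\varphi$. The set $H:=\{y\mid\varphi(y^0-y)\leq\varphi(y^0)\}$ is closed and convex. If $y\in\inte H$, then $y-\epsilon k\in H$ for some $\epsilon>0$, hence $\varphi(y^0-y)<\varphi(y^0-y+\epsilon k)\leq\varphi(y^0)$. Together with continuity, this gives $\inte H=\{y\mid\varphi(y^0-y)<\varphi(y^0)\}$. Thus $0\in\operatorname{bd}H$, $H+(D\setminus\{0\})\subseteq\inte H$ and $F\cap(y^0-\inte H)=\emptyset$. So $y^0\in\NI(F,D)$.

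Now let $y^0\in\NI(F,D)$, with the set $H$. We may assume $y^0=0$ and $\psi(0)=0$. The open convex set $U:=-\inte H$ contains $-D\setminus\{0\}$ and is disjoint from $F$. Let $\nu$ be the Minkowski functional of $U+k$, a neighborhood of $0$. It is continuous and sublinear. It vanishes on $-D$ because of $-D\subseteq U+k$, and hence it is $D$-monotone. Therefore $\chi(y):=\nu(y+k)-1$ is continuous, convex and $D$-monotone, and $U=\{y\mid\chi(y)<0\}$. Since $0\in\operatorname{bd}U$, we have $\chi(0)=0$. Put $\rho:=\dist(\cdot,-D)$ and
\[
\xi_n:=\max\{\chi,\tfrac1n\psi\},\qquad\zeta_n:=\max\{\chi,\psi+n\rho\},\qquad
\varphi:=\sum_{n=1}^\infty2^{-n}(\xi_n+\zeta_n).
\]
The series converges locally uniformly. So $\varphi$ is continuous, convex and $D$-monotone, and $\varphi(0)=0$.

Take any $z\neq0$. If $z\in-D$, then $\chi(z)<0$, and for large $n$ we have $\xi_n=\frac1n\psi$ near $z$. If $z\notin-D$, then $\rho(z)>0$, and for large $n$ we have $\zeta_n=\psi+n\rho$ near $z$. In both cases, some summand is strictly convex near $z$. By Lemma \ref{l-elem}(a) and (c), $\varphi$ is strictly convex and strictly $D$-monotone.

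Finally, let $y\in F\setminus\{0\}$. Then $y\notin U$, so $\chi(y)\geq0$ and $\rho(y)>0$. All summands are nonnegative at $y$, and $\zeta_n(y)>0$ for large $n$. Hence $\varphi(y)>\varphi(0)$.
\end{proof}

For $D=\R^\ell_+$, condition (b) holds with $\psi(y)=\sum_i\exp(y_i)$. Hence the two sets of minimizers in \cite[Theorem 3(c)]{W} coincide for every $F$. The assumption (Sp-ex) is needed there only to identify them with Geoffrion's set.

Condition (b) implies that $Y$ has an equivalent strictly convex norm, namely the one with the unit ball $\{y\mid\psi(y)+\psi(-y)-2\psi(0)+\|y\|\leq1\}$. We now give sufficient conditions. The main one requires a convex form of the WCD property.

\begin{lemma}\label{l-wcd}
Let $Y$ be WCD. There is a countable family $\mathcal W$ of convex weak$^*$ compact subsets of $Y^{**}$ such that each $x\in Y$ satisfies $x\in\bigcap_jW_j\subseteq Y$ for some decreasing sequence $(W_j)$ in $\mathcal W$.
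\end{lemma}

\begin{proof}
We may assume that $\mathcal K$ contains the closed balls of $Y^{**}$ with center $0$ and integer radius, and that it is closed under finite intersections. Let $\mathcal W$ consist of the weak$^*$ closed convex hulls of the members of $\mathcal K$.

Given $x$, enumerate the members of $\mathcal K$ containing $x$. Let $K_j$ be the intersection of the first $j$ of them, and let $W_j\in\mathcal W$ be its hull. The set $\bigcap_jK_j$ lies in $Y$ and is weakly compact. By Krein's theorem, its closed convex hull $C\subseteq Y$ is weakly compact, hence weak$^*$ closed in $Y^{**}$. For $u\in Y^{**}\setminus C$, there are $g\in Y^*$ and $c\in\R$ with $g<c$ on $C$ and $u(g)>c$. By compactness, $g<c$ on some $K_j$, so $u\notin W_j$. Thus $\bigcap_jW_j\subseteq C$.
\end{proof}

\begin{theorem}\label{t-pos}
A based cone $D\subset Y$ has the Soland property in each of the following cases:
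\begin{itemize}
\item[\rm(a)] $Y$ is WCD.
\item[\rm(b)] $Y$ has an equivalent strictly convex norm, and $D$ has a bounded base, i.e., some $g\in Y^*$ satisfies $g(d)\geq\|d\|$ for all $d\in D$.
\item[\rm(c)] $Y$ is a Banach lattice with the positive cone $D$.
\end{itemize}
\end{theorem}

\begin{proof}
We verify Theorem \ref{t-alt}(b). In the first two cases, we may assume that the norm is strictly convex, rescaling $g$ if necessary.

(a) Let $A_1,A_2,\ldots$ enumerate the nonempty sets of the form
\[
A(W,r,q):=\{a\in Y\cap W\mid\|a\|\leq r,\ f(a)\leq q\},\qquad W\in\mathcal W,\quad r,q\in\mathbb Q.
\]
Put $\psi_n:=\dist(\cdot,A_n-D)$ and
\[
\psi:=\exp\circ f+\sum_{n=1}^\infty\frac{\psi_n^2}{2^n(1+\psi_n(0))^2}.
\]
The series converges uniformly on bounded sets, so $\psi$ is continuous, convex and $D$-monotone.

Suppose that $\psi$ is affine on a segment. By Lemma \ref{l-elem}, $f$ and all $\psi_n$ are constant on it. The norm is not, so the segment contains points $x,y$ with $\|x\|<r<\|y\|$ for some rational $r$. Choose $(W_j)$ for $x$ by Lemma \ref{l-wcd}, and choose rationals $q_j\downarrow f(x)$. The distance to $A(W_j,r,q_j)-D$ vanishes at $x$, hence at $y$. So there are $a^j\in A(W_j,r,q_j)$ and $d^j\in D$ with $\|a^j-y-d^j\|\to0$.

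The bounded sequence $(a^j)$ has a weak$^*$ cluster point $a\in\bigcap_jW_j\subseteq Y$. Thus $a$ is a weak cluster point of $(a^j)$, and $a-y$ is one of $(d^j)$. Consequently,
\[
\|a\|\leq r,\qquad a-y\in D,\qquad f(a)\leq f(x)=f(y).
\]
Since $f$ is strictly positive, we get $a=y$. This contradicts $\|y\|>r$.

(b) The functionals $g$ and $g+\|\cdot\|$ are convex and $D$-monotone, and they are not both constant on any segment. By Lemma \ref{l-elem}, we can take $\psi(y):=\exp(g(y))+\exp(g(y)+\|y\|)$.

(c) $y\mapsto f(|y|)$ is a lattice norm that is additive on $D$. By Kakutani's theorem \cite{Kak}, the completion of $Y$ in this norm is lattice isometric to some $L_1(\mu)$. This gives an injective, positive, continuous linear map $J:Y\to L_1(\mu)$. The function $\theta(r):=\ln\frac{1+\exp r}{2}$ is increasing, strictly convex and Lipschitz with constant $1$, and $\theta(0)=0$. Take $\psi(y):=\int\theta(Jy)\,d\mu$.
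\end{proof}

Summing squares of countably many convex functionals, as in (a), is a standard device of renorming theory \cite[Chapter VII]{DGZ}.

\begin{remark}
Even in $\ell_2$ with its usual cone, strict convexity cannot be strengthened to local uniform convexity. Let $\varphi$ be continuous, convex and $D$-monotone. Assume that, for some $y^0$ and $\eta>0$,
\[
\varphi(y^0+\tfrac12z)\leq\tfrac12\varphi(y^0)+\tfrac12\varphi(y^0+z)-\eta\quad\text{whenever }\|z\|=1.
\]
For a subgradient $g$ at $y^0$ and a unit vector $d\in D$, we get $\eta\leq\varphi(y^0)-\varphi(y^0-\frac12d)\leq\frac12g(d)$. So $D$ has a bounded base, which the usual cone of $\ell_2$ has not.
\end{remark}

\section{Cones without the Soland Property}\label{s-neg}

Our counterexamples violate condition (b) of Theorem \ref{t-alt} in a strong way.

\begin{definition}
A convex cone $D\subseteq Y$ is called flattening iff each quasiconvex $D$-monotone functional $\varphi:Y\to\R$ is constant on some segment.
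\end{definition}

For a flattening based cone, $\So(F,D)$ is empty for every $F$. This holds even if a strictly positive linear functional has a unique minimizer on $F$.

Both examples rest on the next lemma. An antichain in a partially ordered set is a subset whose elements are pairwise incomparable.

\begin{lemma}\label{l-flat}
Let $D$ be a convex cone and $k\in D$. Let $T$ be a set with a strict partial order $\prec$ that is not a union of countably many antichains. Assume that vectors $m^t\in Y$ and $z^t\in Y\setminus\{0\}$, $t\in T$, satisfy
\begin{equation}\label{e-flat}
\frac1n\Big(k+\sum_{i=1}^nm^{s_i}\Big)-m^t\pm z^t\in D
\end{equation}
for both signs, all $t\in T$, all $n\geq1$ and all pairwise distinct $s_1,\ldots,s_n\prec t$. Then $D$ is flattening.
\end{lemma}

\begin{proof}
Suppose that $\varphi$ is quasiconvex, $D$-monotone and constant on no segment. Then
\begin{equation}\label{e-gap}
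\varphi(y)<\max_\pm\varphi(y\pm z)\qquad\forall y\in Y,\ z\neq0.
\end{equation}
Otherwise $\varphi\leq\varphi(y)$ would hold on $[y-z,y+z]$. Each half of this segment would contain a point with a value below $\varphi(y)$, contrary to quasiconvexity.

For each $t\in T$, the function $c\mapsto\varphi(m^t+ck)$ is nondecreasing on $\R$, so it has a point of continuity $c_t$. By \eqref{e-gap}, there are rationals $q_t>c_t$ and $r_t$ with
\begin{equation}\label{e-rat}
\varphi(m^t+q_tk)<r_t<\max_\pm\varphi(m^t+c_tk\pm z^t).
\end{equation}
Choose a positive integer $n_t$ with $c_t+1/n_t\leq q_t$. The triples $(q_t,r_t,n_t)$ split $T$ into countably many classes.

Consider the class with the triple $(q,r,n)$, and suppose that an element $t$ of it has $n$ distinct predecessors $s_1,\ldots,s_n$ in it. Adding $(q-c_t-\frac1n)k\in D$ to \eqref{e-flat}, we obtain
\[
\frac1n\sum_{i=1}^n(m^{s_i}+qk)-(m^t+c_tk\pm z^t)\in D.
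\]
Monotonicity, quasiconvexity and \eqref{e-rat} for the $s_i$ give
\[
\varphi(m^t+c_tk\pm z^t)\leq\max_i\varphi(m^{s_i}+qk)<r
\]
for both signs. This contradicts \eqref{e-rat} for $t$.

Hence the number $j_t$ of predecessors of $t$ in its own class is finite. If $s\prec t$ lie in the same class, then $j_s<j_t$. So the quadruples $(q_t,r_t,n_t,j_t)$ split $T$ into countably many antichains, a contradiction.
\end{proof}

For an infinite set $\Gamma$ and $p>0$, we now consider
\[
C^p:=\Big\{y\in\ell_1(\Gamma)\;\Big|\;py_i+\sum_{j\in\Gamma\setminus\{i\}}y_j\geq0\quad\forall i\in\Gamma\Big\}.
\]
The space $\ell_1(\Gamma)$ has the equivalent strictly convex norm $\|\cdot\|_1+\|\cdot\|_2$. Its nonnegative cone is the intersection of the cones $C^p$, $p>1$, and has the Soland property by Theorem \ref{t-pos}(b).

\begin{theorem}\label{t-Cp}
Let $\Gamma$ be infinite, $p>0$ and $p\neq1$.
\begin{itemize}
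\item[\rm(a)] $C^p$ is a based cone, and its interior contains each nonnegative $y\neq0$.
\item[\rm(b)] If $\Gamma$ is countable, then $C^p$ has the Soland property.
\item[\rm(c)] If $\Gamma$ is uncountable, then $C^p$ is flattening.
\end{itemize}
\end{theorem}

\begin{proof}
Put $f(y):=\sum_jy_j$ and $g_i(y):=(p-1)y_i+f(y)$. Then $C^p=\{y\mid g_i(y)\geq0\ \forall i\}$ is a closed convex cone.

(a) We have $\|g_i\|\leq\max\{p,1\}$, and $g_i(y)\geq\min\{p,1\}\|y\|_1$ for nonnegative $y$. This proves the statement about the interior. Let $y\in C^p$. Since $\inf_i|y_i|=0$, we get $f(y)\geq0$. If $f(y)=0$, then the numbers $(p-1)y_i$ are nonnegative and have the sum $0$, so $y=0$. Thus $f$ is strictly positive.

(b) follows from Theorem \ref{t-pos}(a), since the space is separable.

(c) Take $T=\omega_1$ with its natural order, in which antichains have at most one element. Choose pairwise disjoint two-element sets $\{a(t),b(t)\}\subset\Gamma$, $t\in T$, and some $i_0\in\Gamma$. Let $\delta^i$ denote the unit vectors and $\sigma$ the sign of $1-p$. Define
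\[
m^t:=\sigma(\delta^{a(t)}+\delta^{b(t)}),\qquad z^t:=\delta^{a(t)}-\delta^{b(t)},\qquad k:=\frac{|p-1|}{\min\{p,1\}}\,\delta^{i_0}.
\]
Then $g_i(k)\geq|p-1|$ for all $i$. Let $t\in T$, let $s_1,\ldots,s_n\in T$ be pairwise distinct, and put $x:=\frac1n\sum_jm^{s_j}-m^t\pm z^t$. We have
\[
\sigma x=\frac1n\sum_{j=1}^n(\delta^{a(s_j)}+\delta^{b(s_j)})-2\delta^c\quad\text{with }c\in\{a(t),b(t)\}.
\]
Hence $f(x)=0$ and $g_i(x)=-|p-1|\sigma x_i\geq-|p-1|/n$ for all $i$. So $x+\frac1nk\in C^p$, and Lemma \ref{l-flat} applies.
\end{proof}

\begin{remark}
The same computation gives a bound in finite dimensions. Let $\varphi:\R^{2n}\to\R$ be convex, $C^p$-monotone and Lipschitz with constant $1$ for $\|\cdot\|_1$. Split the coordinates into $n$ pairs, form $m^1,\ldots,m^n$, and choose $t$ such that $\varphi(m^t)$ is maximal. Then $\varphi(m^t\pm z^t)\leq\varphi(m^t)+\|k\|_1/n$. So if $\varphi-\frac c2\|\cdot\|_2^2$ is convex on $\{y\mid\|y\|_1\leq2\}$, then
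\[
c\leq\frac{|p-1|}{n\min\{p,1\}}.
\]
For the cone $\R^{2n}_+$, the functional $\sum_i\theta(y_i)$ with $\theta$ from the proof of Theorem \ref{t-pos}(c) admits a constant $c>0$ that is independent of $n$.
\end{remark}

Theorem \ref{t-Cp} carries over to many other spaces.

\begin{corollary}\label{c-spaces}
$Y$ contains a flattening based cone with nonempty interior in each of the following cases:
\begin{itemize}
\item[\rm(a)] $Y$ has a subspace isomorphic to $\ell_1(\omega_1)$.
\item[\rm(b)] $Y$ is a Plichko space that is not WLD.
\end{itemize}
\end{corollary}

\begin{proof}
It suffices to find a flattening based cone $C$ in a closed subspace $Z$. Indeed, extend a strictly positive functional of $C$ to $f\in Y^*$ and put $D:=\{y\in Y\mid\dist(y,C)\leq f(y)\}$. This is a closed convex cone with $C\setminus\{0\}\subseteq\inte D$. If $y\in D$ and $f(y)\leq0$, then $y\in C$ and thus $y=0$. So $D$ is based. It is flattening, since $D$-monotone functionals are $C$-monotone on $Z$. This settles (a).

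In case (b), take $M$ and $\lambda$ from the definition. Some $g\in Y^*$ is nonzero at uncountably many elements of $M$. We choose vectors $b^\alpha$ and countable subsets $N_\alpha$ of the unit ball of $\Sigma(M)$ recursively for $\alpha<\omega_1$. The span of $\{b^\beta\mid\beta<\alpha\}$ is separable, so we can choose $N_\alpha$ such that $\|x\|\leq\lambda\sup_{h\in N_\alpha}|h(x)|$ on this span. All but countably many elements of $M$ are annihilated by $\bigcup_{\beta\leq\alpha}N_\beta$. Let $b^\alpha$ be a multiple of such an element with $g(b^\alpha)=1$.

For $x$ in the span of $\{b^\beta\mid\beta<\alpha\}$ and $x'$ in the span of $\{b^\beta\mid\beta\geq\alpha\}$, we get $\|x\|\leq\lambda\|x+x'\|$. Hence the maps $x+x'\mapsto x$ extend to projections $P_\alpha$ of norm at most $\lambda$ on the closed span $Z$ of all $b^\beta$. Let $P_{\omega_1}$ be the identity. For each $y\in Z$, the map $\alpha\mapsto P_\alpha y$ is continuous on $[0,\omega_1]$, because this holds on the dense span. The equations $P_{\alpha+1}y-P_\alpha y=y_\alpha b^\alpha$ define continuous coordinate functionals, and each $y\in Z$ has only countably many nonzero coordinates. Put
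\[
C:=\{y\in Z\mid y_\alpha+g(y)\geq0\quad\forall\alpha<\omega_1\}.
\]
Then $g\geq0$ on $C$. Let $y\in C$ with $g(y)=0$. All $y_\alpha$ are nonnegative, so the continuous function $\alpha\mapsto g(P_\alpha y)$ is nondecreasing. It vanishes at $0$ and at $\omega_1$. Hence all $y_\alpha$ vanish, and transfinite induction gives $y=0$. Thus $C$ is based. For finite combinations of the $b^\alpha$, the inequalities defining $C$ are those of $C^2$. The proof of Theorem \ref{t-Cp}(c) uses only such combinations, so $C$ is flattening.
\end{proof}

\begin{corollary}
Let $Y=L_q(\mu)$ with $1\leq q\leq\infty$. Every based cone in $Y$ has the Soland property if and only if $Y$ is WCG.
\end{corollary}

\begin{proof}
If $Y$ is WCG, apply Theorem \ref{t-pos}(a). Otherwise, $Y$ is infinite-dimensional and $q\in\{1,\infty\}$. For $q=\infty$, the space contains a copy of $\ell_\infty$ and hence of $\ell_1(\omega_1)$. For $q=1$, take a maximal family of pairwise disjoint elements of norm $1$. If it were countable, all elements of $Y$ would vanish almost everywhere outside one $\sigma$-finite set, and $Y$ would be WCG. So the family is uncountable, and its closed span contains $\ell_1(\omega_1)$. In both cases, Corollary \ref{c-spaces}(a) applies.
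\end{proof}

Two possibilities remain at this point. First, Theorem \ref{t-pos}(a) might extend to WLD spaces. By Corollary \ref{c-spaces}(b), this would characterize them among the Plichko spaces. Second, the failure might be caused by the unbounded order intervals of $C^p$: in the proof of Theorem \ref{t-Cp}(c), every finite sum of distinct vectors $z^t$ lies between $-k$ and $k$. The following example excludes both.

\begin{theorem}\label{t-tree}
There are a set $\Omega$ and a closed subspace $Y$ of $\ell_\infty(\Omega)$ containing the constants such that, for $D:=\{y\in Y\mid y(\omega)\geq0\ \forall\omega\in\Omega\}$:
\begin{itemize}
\item[\rm(a)] $Y$ is WLD and has an equivalent strictly convex norm.
\item[\rm(b)] $D$ is a based cone.
\item[\rm(c)] $D$ is flattening.
\end{itemize}
\end{theorem}

Here the unit ball of $Y$ is the order interval between $-\mathbf 1$ and $\mathbf 1$, so $D$ is normal and has nonempty interior.

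\begin{proof}
Let $T$ be the set of all injective maps from countable ordinals into $\mathbb N$, including the empty map. Write $s\prec t$ iff $t$ properly extends $s$. This is a classical tree (see \cite{Tod}), and we recall the properties that we need.

The predecessors of each $t\in T$ are well-ordered. Each chain in $T$ is countable, since its union is an injective map from an ordinal into $\mathbb N$. Moreover, $T$ is not a union of countably many antichains. Otherwise, some $c:T\to\mathbb N$ takes different values at distinct comparable elements. Define $\tau(\alpha):=c(\tau|_\alpha)$ recursively for $\alpha<\omega_1$. At each stage, the maps $\tau|_\beta$, $\beta<\alpha$, are distinct and comparable, so $\tau|_\alpha$ is injective and the recursion can continue. We obtain an injection of $\omega_1$ into $\mathbb N$, which is impossible.

Put $\Omega:=T\times\{-1,0,1\}$. For $s\in T$, define $m^s,z^s\in\ell_\infty(\Omega)$ by
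\[
m^s(t,0):=1\ \text{ for }s\preceq t,\qquad m^s(s,\pm1):=-1,\qquad z^s(s,\pm1):=\pm1,
\]
all other values being $0$. Let $Y_0$ be the span of $\mathbf 1$ and all $m^s,z^s$, and let $Y$ be its closure.

Each $y\in Y$ has a limit $f(y)$ along the filter of cofinite subsets of $T\times\{-1,1\}$, since this holds on $Y_0$. Define linear functionals $u_t,v_t,w_t$ on $Y$ by
\begin{equation}\label{e-coord}
y(t,\pm1)=f(y)-u_t(y)\pm v_t(y),\qquad y(t,0)=f(y)+u_t(y)+w_t(y).
\end{equation}
The norms of $f,u_t,v_t,w_t$ are at most $4$. For $y=c\mathbf 1+\sum_sa_sm^s+\sum_sb_sz^s\in Y_0$, we have
\[
f(y)=c,\qquad u_t(y)=a_t,\qquad v_t(y)=b_t,\qquad w_t(y)=\sum_{s\prec t}a_s.
\]
Therefore the following identities hold on $Y_0$, and by the uniform bound also on $Y$:
\begin{itemize}
\item $w_t=0$ if $t$ is the empty map,
\item $w_t=w_s+u_s$ if $s$ is the immediate predecessor of $t$,
\item $w_t(y)=\lim_{s\uparrow t}w_s(y)$ if the domain of $t$ is a limit ordinal.
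\end{itemize}
Transfinite induction yields, for all $y\in Y$ and $t\in T$,
\begin{equation}\label{e-ind}
u_s(y)=0\quad\forall s\prec t\qquad\Longrightarrow\qquad w_t(y)=0.
\end{equation}

(a) The continuous linear map $y\mapsto(f(y),(u_t(y))_t,(v_t(y))_t)$ sends $Y_0$, and hence $Y$, into $\R\times c_0(T)\times c_0(T)$. It is injective by \eqref{e-coord} and \eqref{e-ind}. So $Y$ has an equivalent strictly convex norm.

To show that $Y$ is WLD, let $g\in Y^*$ and $\epsilon>0$. The $z^s$ have norm $1$ and disjoint supports. Hence $|g(z^s)|>\epsilon$ holds for at most $\|g\|/\epsilon$ elements $s$. The $m^s$ have norm $1$, and their supports are disjoint when $s$ runs through an antichain. So each antichain in $S:=\{s\in T\mid|g(m^s)|>\epsilon\}$ has at most $\|g\|/\epsilon$ elements.

Take an antichain $A\subseteq S$ of maximal size. Each element of $S$ is comparable with some $s\in A$. The elements below $s$ form a chain. The elements of $S$ above $s$ also form a chain, since two incomparable ones could replace $s$ in $A$. Thus $S$ is a finite union of chains, and so it is countable. Since $\epsilon$ was arbitrary, $g$ vanishes at all but countably many of the vectors $m^s,z^s$. Hence $Y$ is WLD.

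(b) $D$ is a closed convex cone containing $\mathbf 1$, and $f\geq0$ on $D$. Let $y\in D$ with $f(y)=0$. By \eqref{e-coord}, $u_t(y)\leq-|v_t(y)|$ for all $t$. Suppose that $u_t(y)\neq0$ for some $t$, and choose such a $t$ that is minimal. Then \eqref{e-ind} gives $y(t,0)=u_t(y)<0$, a contradiction. So all $u_t(y)$ vanish, and with them all $v_t(y)$ and $w_t(y)$. Hence $y=0$, and $f$ is strictly positive.

(c) We verify \eqref{e-flat} with $k=\mathbf 1$. Let $s_1,\ldots,s_n\prec t$ be pairwise distinct, let $t'\in T$, and put
\[
x:=\frac1n\Big(\mathbf 1+\sum_{i=1}^nm^{s_i}\Big)-m^t\pm z^t.
\]
If $t\preceq t'$, then $s_i\preceq t'$ for all $i$, so $x(t',0)=\frac1n$. Otherwise $m^t(t',0)=0$, so $x(t',0)\geq\frac1n$. At the points $(t',1)$ and $(t',-1)$, the function $\mathbf 1+\sum_im^{s_i}$ is nonnegative, since at most one $s_i$ equals $t'$. At these points, $-m^t\pm z^t$ takes the value $0$ or $2$. Thus $x\in D$, and Lemma \ref{l-flat} completes the proof.
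\end{proof}

For a Plichko space $Y$, we have obtained
\[
Y\text{ is WCD}\;\Longrightarrow\;\text{every based cone in $Y$ has the Soland property}\;\Longrightarrow\;Y\text{ is WLD},
\]
and the second implication cannot be reversed. We do not know whether the first one can.

\end{document}
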